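# The Exact Power–False Discovery Trade-off of Convex Regularization with Group Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Group LASSO (SGL) and many other convex penalties use group information to improve variable selection. We determine how much improvement is possible. For Gaussian designs in the proportional regime, we find the exact trade-off between the true positive proportion (TPP) and the false discovery proportion (FDP) over all convex penalties that are invariant under sign changes. No separability, permutation symmetry or strong convexity is assumed. Group information enters only through the law of the conditional probability that a predictor is a signal. The trade-off is the value of a scalar variational problem, which we bound explicitly everywhere and solve in closed form when false discoveries are rare. In that range we also obtain the exact trade-off curves of SGL and of SLOPE. Unless it identifies some signals with near certainty, group information improves the prefactor of the optimal FDP but not its exponential rate in the sample size.

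## 1 Introduction

Consider the linear model $y=X\beta+w$ with an $n\times p$ design, and the estimator
$$\hat\beta=\arg\min_b\ \tfrac12\|y-Xb\|^2+\Omega(b),\tag{1.1}$$
which selects the predictors with $\hat\beta_i\ne0$. Let TP and FP count the selected signals and the selected nulls. Then TPP is TP divided by the number of signals, and FDP is $\mathrm{FP}/(\mathrm{FP}+\mathrm{TP})$.

For predictors that come in groups of sizes $p_1,\dots,p_L$, SGL [4] interpolates between the LASSO [2] and the Group LASSO [3]:
$$\Omega(b)=\gamma\lambda\|b\|_1+(1-\gamma)\lambda\sum_{l=1}^L\sqrt{p_l}\,\|b_l\|.\tag{1.2}$$
Chen, Bu and Xu [1] studied (1.2) through approximate message passing. Their experiments show large gains in TPP and FDP from good group information, and they propose finding the smallest FDP that SGL can reach at a given TPP. Behind this lies a broader question: how much can *any* convex penalty gain from group information?

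For the LASSO, Su, Bogdan and Candès [5] found the exact trade-off, and [8] completed the diagram. For SLOPE, Bu, Klusowski, Rush and Su [6] gave upper and lower bounds that do not coincide, while Hu and Lu [7] optimized the weights for a given prior. These arguments use the asymptotic form of one specific proximal operator. Barriers for whole classes of convex penalties are known for the mean squared error [9, 10]. They do not control selection, since an arbitrarily small change in $\hat\beta$ can change its support completely.

This paper answers both questions. Theorem 1 shows that every sign-invariant convex penalty selects variables like a randomized scalar thresholding rule of risk at most $n/p$, and that every such rule can be approached. The class includes overlapping groups, Group SLOPE and arbitrary weights. One consequence is the asymptotic inequality
$$\frac{\mathbb E\,\mathrm{FP}}{\mathbb E\,\mathrm{TP}}\ \ge\ 2\,G\,\Phi\Big(-\sqrt{n/\mathbb E\,\mathrm{TP}}\Big),$$
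where $G$ is a geometric mean of the prior odds against being a signal. Theorem 2 gives the optimal curve in closed form. Theorems 3 and 4 give the curves of SGL and SLOPE.

The main tool is a leave-one-predictor-out representation that reproduces the selection event exactly, for an arbitrary penalty. It builds on the leave-one-out method [11], the second-order Stein formula [12], and the convex Gaussian min-max theorem [14], used much as in [15]. For recent work on mean-field inference with general convex penalties, see [13]. Optimizing over scalar shrinkage functions follows [6, 7]. The concavity argument in Lemma C.1 and the use of very large and very small effects come from [5].

Section 2 gives the setting and Section 3 the results. Section 4 compares the curves, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Assumptions

- **(A1)** The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$ and those of $w$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$. The triple $X,w,\beta$ is independent, and $n/p\to\delta\in(0,\infty)$.
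- **(A2)** For some $c>0$, $\mathbb P(\|\beta\|^2\le n/c)\to1$.
- **(A3)** Let $\epsilon_i=\mathbb P(\beta_i\neq0\mid\beta_{-i})$, and let $I$ be a uniform index. The law of $\epsilon_I$ converges to a law $\nu$ with mean $\bar\epsilon>0$.
- **(A4)** $\Omega:\mathbb R^p\to\mathbb R$ is deterministic, convex, and invariant under changing the sign of any coordinate.
- **(A5)** The minimizer (1.1) is almost surely unique. For some $c>0$, with probability tending to one, $\|\hat\beta\|^2\le n/c$ and $\|y-X\hat\beta\|^2\ge cn$.

The prior and the penalty may depend arbitrarily on $p$. Assumption (A5) excludes estimators that blow up or interpolate, much as the lower bound on $\lambda$ does in [5]. A function satisfying (A4) is constant along a coordinate subspace and coercive in the other coordinates, so all minimizers below exist.

We call $\nu$ the **information profile**. Suppose, as in [1], that $p_l/p\to r_l>0$. If the coordinates are independent and group $l$ has signal density $\epsilon_l$, then $\nu=\sum_lr_l\delta_{\epsilon_l}$. The perfect information of [1] corresponds to $\nu$ on $\{0,1\}$, and its mixed information to a point mass. Assumption (A3) also covers small or overlapping groups with dependent supports.

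Write $o(\epsilon)=(1-\epsilon)/\epsilon$. For a TPP level $u\in(0,1]$, put $\theta=\bar\epsilon u$. Let $\nu_u$ be the part of $\nu$ on its largest positive values that satisfies $\int\epsilon\,d\nu_u=\theta$, splitting an atom if necessary. Let $m_u$ be its mass and $\epsilon_c$ the minimum of its support. We will use the *bathtub principle*: among measures $\nu'\le\nu$ with $\int\epsilon\,d\nu'=\theta$, the measure $\nu_u$ minimizes $\int\epsilon\,g\,d\nu'$ for every nonincreasing $g$. Define
$$A_u=\frac1\theta\int\epsilon\,o\,d\nu_u,\qquad G_u=\exp\Big(\frac1\theta\int\epsilon\log o\,d\nu_u\Big).$$

### 2.2 Scalar Experiments

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $\eta_{\rm soft}(x;a)$ denote soft-thresholding, and put
$$F(a)=2\Phi(-a),\qquad T(a)=\mathbb E(Z-a)_+^2,\qquad\text{so that }T(-a)=1+a^2-T(a).$$
Let $\mathcal H_a$ be the set of odd, nondecreasing, 1-Lipschitz functions that vanish on $[-a,a]$.

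**Definition 2.1.** A *scalar experiment* is a random tuple $(\epsilon,\alpha,\eta,N,\mu)$, independent of $Z$, with
$$\epsilon\sim\nu,\quad\alpha\in[0,\infty],\quad\eta\in\mathcal H_\alpha,\quad N\in\{0,1\},\quad\mathbb P(N=1\mid\epsilon,\alpha,\eta)=\epsilon,$$
and with $\mu$ real and equal to zero on $\{N=0\}$. Its *risk* is $\mathbb E(\eta(\mu+Z)-\mu)^2$. Its *rates* are
$$\mathrm{tp}=\mathbb P(N=1,\ |\mu+Z|>\alpha),\qquad\mathrm{fp}=\mathbb P(N=0,\ |Z|>\alpha).$$
Let $\mathcal R(\delta,\nu)$ be the closure of the set of pairs $(\mathrm{tp},\mathrm{fp})$ of experiments with risk at most $\delta$.

The *boundary* of a set of such pairs is the least $f$ for which $(\theta,f)$ lies in its closure. The corresponding FDP is $f/(f+\theta)$. We write $f^\star(u)$ for the boundary of $\mathcal R(\delta,\nu)$.

## 3 Main Results

### 3.1 The Trade-off over All Convex Penalties

**Theorem 1.**

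(a) *Under (A1)–(A5), every limit point of $(\mathbb E\,\mathrm{TP},\mathbb E\,\mathrm{FP})/p$ lies in $\mathcal R(\delta,\nu)$.*

(b) *Given a point of $\mathcal R(\delta,\nu)$ and $\zeta>0$, there are a prior with independent coordinates and a separable penalty, satisfying (A1)–(A5), for which $(\mathrm{TP},\mathrm{FP})/p$ converges in probability to a limit within $\zeta$ of that point.*

Thus $f^\star/(f^\star+\theta)$ is the exact trade-off curve of convex regularization. As in [5, 6], the infimum includes the choice of effect sizes, which may differ between groups.

**Corollary 3.1.** *For all $\delta,\nu$ and $u$,*
$$f^\star(u)\ \ge\ \theta\,G_u\,F\big(\sqrt{\delta/\theta}\big).$$

In particular, if $\nu$ is supported away from 1, no penalty in the class has positive power and vanishing FDP, however strong the signals are.

### 3.2 The Optimal Curve in Closed Form

For $A>0$, let $\alpha_A(\epsilon)$ be the minimizer over $a\ge0$ of the strictly convex function
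$$T(-a)+o(\epsilon)\big[2T(a)+AF(a)\big].\tag{3.1}$$

**Theorem 2.** *Suppose that $A$ solves*
$$\int\big[\epsilon\,T(-\alpha_A)+2(1-\epsilon)T(\alpha_A)\big]\,d\nu_u=\delta,$$
*and that $\alpha_A\ge2$ and $oF(\alpha_A)\le\frac14$ on the support of $\nu_u$. Then*
$$f^\star(u)=\int(1-\epsilon)F(\alpha_A)\,d\nu_u.$$

The conditions say that each retained group has type I error at most about 4.55% and FDP at most 20%. They hold for all large $\delta/\theta$ when the support of $\nu_u$ lies in a fixed compact subset of $(0,1)$. The optimum is approached by removing the least promising groups and running a weighted LASSO, with a box constraint, on the rest.

### 3.3 TPP and FDP of SGL

Fix $\gamma\in(0,1)$, $\lambda>0$, and finitely many groups with $p_l/p\to r_l>0$. Let the coordinates be independent, with law $\Pi_l$ of finite variance in group $l$. Given $\tau,\kappa>0$, set
$$\mu_l=\Pi_l/\tau,\quad a=\frac{\gamma\lambda}{\kappa\tau},\quad\chi=\frac{1-\gamma}\gamma,\quad t=\chi a,$$
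$$s_l^2=\mathbb E\,\eta_{\rm soft}(\mu_l+Z;a)^2,\qquad\eta_l=(1-t/s_l)_+\,\eta_{\rm soft}(\cdot\,;a).$$
The state evolution and calibration equations of [1] become
$$\delta\Big(1-\frac{\sigma^2}{\tau^2}\Big)=\sum_lr_l\,\mathbb E(\eta_l(\mu_l+Z)-\mu_l)^2,\qquad\delta(1-\kappa)=\sum_lr_l\,\mathbb E\,\eta_l'(\mu_l+Z).\tag{3.2}$$

**Proposition 3.2.** *SGL satisfies (A5), and (3.2) has a solution. If $s_l<t$, then $\mathbb P(\hat\beta_l=0)\to1$. If $s_l>t$, the selected fractions of the nulls and of the signals in group $l$ converge in probability to $F(a)$ and $\mathbb P(|\mu_l+Z|>a\mid\mu_l\ne0)$, respectively.*

The formula for TPP and FDP in [1] treats every group as active. Proposition 3.2 adds the jumps at $s_l=t$, which produce piecewise continuous curves like those observed there.

For finitely supported $\nu$, let $f_\gamma(u)$ be the boundary of the limits of $(\mathrm{TP},\mathrm{FP})/p$ for SGL. It is taken over all $\lambda$, all partitions and all priors with profile $\nu$ for which no group has exactly $s_l=t$.

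**Theorem 3.** *Let $a_*$ be the largest root of*
$$\theta(1+a^2)+2(m_u-\theta)T(a)+m_u\chi^2a^2=\delta.\tag{3.3}$$
*If $a_*\ge2$, $o(\epsilon_c)F(a_*)\le\frac14$ and $3F(a_*)\le\chi^2$, then $f_\gamma(u)=\theta A_uF(a_*)$.*

### 3.4 No Group Information: the SLOPE Curve

Call an experiment *homogeneous* if $\epsilon,\alpha,\eta$ are deterministic.

**Theorem 4.** *Put $e(a)=\epsilon\,\frac{u-F(a)}{1-F(a)}$, and let $a_*$ be the largest root of*
$$e(a)\,T(-a)+2(1-e(a))\,T(a)=\delta.\tag{3.4}$$
*If $a_*\ge2$ and $F(a_*)\le e(a_*)/7$, then the boundary of the homogeneous experiments with risk at most $\delta$ is $(1-\epsilon)F(a_*)$. It is approached by experiments with $\mathbb E\eta'(\mu+Z)<\delta$.*

Two published facts turn this into a statement about SLOPE with an i.i.d. prior.

- Its limiting TPP and FDP, as defined in [6], are those of a homogeneous experiment with risk at most $\delta$.
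- Every odd, nondecreasing, 1-Lipschitz $\eta$ whose risk and $\mathbb E\eta'$ are below $\delta$ is realized by some weight distribution [7].

Hence Theorem 4 is the exact SLOPE curve in the stated range. The LASSO curve of [5] is obtained by replacing $T(-a)$ with $1+a^2$ in (3.4). The whole advantage of SLOPE in this range is therefore the term $T(a)$.

## 4 The Value of Groups

**Corollary 4.1.** *Fix $u$ and a finitely supported $\nu$ on $[0,1)$. As $\delta\to\infty$, the smallest FDP is $(C+o(1))\,F(\sqrt{\delta/\theta-1})$, where*

- *$C=(1-\bar\epsilon)/\theta$ for the LASSO;*
- *$C=A_u$ for SGL with the best $\gamma$;*
- *$C=G_u$ for the best convex penalty.*

So tuned SGL is asymptotically optimal exactly when the retained groups have equal signal density. Otherwise it loses the ratio of an arithmetic mean to a geometric mean.

For any *fixed* $\gamma<1$, equation (3.3) gives SGL a worse exponential rate than the LASSO. The preference for small $\gamma$ found in [1] under perfect information thus does not extend to this regime, in which the retained groups contain nulls.

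As an example, take $\delta=u=\frac12$. Let half of the predictors lie in groups of density $0.2$, and the others in null groups. The formulas give:

| Method | Smallest FDP |
|---|---|
| Lower bound of Corollary 3.1 | 0.6% |
| Best convex penalty | 1.1% |
| SGL, $\gamma=0.85$ | 2.1% |
| LASSO | 4.6% |
| SGL, $\gamma=0.75$ | 6.1% |

## 5 Discussion and Future Work

A convex penalty that thresholds a coordinate at $\alpha$ noise units must also shrink a large signal there by about $\alpha$ units. The total squared error cannot exceed $n$ such units. Group information tells the penalty where to spend this budget, but does not enlarge it.

Three limitations remain.

1. Outside the ranges in Theorems 2–4, we have scalar descriptions and Corollary 3.1, but no closed form.
2. Theorem 1(a) concerns expected counts, since we do not assume that the counts concentrate.
3. The penalty is fixed before the data are seen. Two-stage procedures [17, 18] are not covered, and they can do better.

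Correlated designs and other losses are natural next cases.

## Appendix A. Analysis of the Effective Noise Level

We use the following theorem [14]. Let $V=\min_h\max_v\{-\langle v,Xh\rangle+\psi(h,v)\}$, over compact sets and with $\psi$ continuous. Obtain $\tilde V$ by replacing $-\langle v,Xh\rangle$ with
$$\big(\|h\|\langle g,v\rangle-\|v\|\langle\mathbf Z,h\rangle\big)/\sqrt n,$$
where $g,\mathbf Z$ are independent standard Gaussian vectors. Then $\mathbb P(V<x)\le2\mathbb P(\tilde V\le x)$. If the sets are convex and $\psi$ is convex–concave, then also $\mathbb P(V>x)\le2\mathbb P(\tilde V\ge x)$.

For deterministic $\beta$, let $\mathcal K=\{h:\|h\|^2\le Mn\}$ and
$$h^\circ=\arg\min_{h\in\mathcal K}\big\{\Omega(\beta+h)+\tfrac\kappa2\|h-\tau\mathbf Z\|^2\big\}.$$
Here $\tau\in[\sigma,\sqrt{\sigma^2+M}]$ and $\kappa\in[\kappa_0,1]$ may depend on $p$, and $\kappa_0>0$ is fixed. Let $\hat h$ minimize $\frac12\|w-Xh\|^2+\Omega(\beta+h)$ on $\mathcal K$, and put $r=w-X\hat h$.

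**Lemma A.1.** *Suppose that, for a deterministic $\kappa'\le\kappa$,*
$$\|h^\circ\|^2/n=\tau^2-\sigma^2+o_P(1),\qquad\langle\mathbf Z,h^\circ\rangle/(n\tau)=1-\kappa'+o_P(1).$$

(a) *We have $\|r\|^2/n\le C\kappa+o_P(1)$, where $C$ depends only on $\delta,\sigma,M$.*

(b) *If $\kappa'=\kappa$, then, up to $o_P(1)$,*
$$\|r\|/\sqrt n=\kappa\tau,\qquad\langle w,r\rangle/n=\kappa\sigma^2,\qquad\|\hat h\|^2/n=\tau^2-\sigma^2.$$
*Moreover, $\mathbb P(\hat h\in\mathcal B)\to0$ for any deterministic closed sets $\mathcal B$ with $\mathbb P(\operatorname{dist}(h^\circ,\mathcal B)\ge c'\sqrt n)\to1$ for some $c'>0$.*

*Proof.* For $s,t\in[\frac12,2]$, let
$$V(s,t)=\min_{h\in\mathcal K}\max_{\|v\|\le C'\sqrt n}\ \langle v,sw-Xh\rangle-\tfrac t2\|v\|^2+\Omega(\beta+h).$$
For large $C'$, the constraint on $v$ is inactive with probability tending to one. Up to $o_P(n)$, the auxiliary problem is
$$\min_{h\in\mathcal K}\max_{0\le\rho\le C'}\ n\rho\sqrt{s^2\sigma^2+\|h\|^2/n}-\rho\langle\mathbf Z,h\rangle-\tfrac{tn}2\rho^2+\Omega(\beta+h).$$

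The quantity $\min_{\mathcal K}\{\Omega(\beta+h)+\kappa\|h\|^2/2-\kappa\tau\langle\mathbf Z,h\rangle\}$ is $O(\sqrt n)$-Lipschitz in $\mathbf Z$, so it concentrates. With the hypotheses, this gives $\Omega(\beta+h^\circ)=\Omega^\circ+o_P(n)$ for a deterministic $\Omega^\circ$. Taking $h=h^\circ$ yields
$$V(s,t)\le\Omega^\circ+\frac n{2t}\Big(\sqrt{\tau^2+(s^2-1)\sigma^2}-\tau+\tau\kappa'\Big)_+^2+o_P(n).\tag{A.1}$$

Next take $s=t=1$ and $\rho=\kappa\tau$, and use
$$\Omega(\beta+h)\ge\Omega(\beta+h^\circ)+\kappa\langle\tau\mathbf Z-h^\circ,h-h^\circ\rangle.$$
Uniformly on $\mathcal K$, the auxiliary objective is at least
$$\Omega^\circ+n\tau^2(\kappa\kappa'-\kappa^2/2)+\kappa\big(\|x\|\|x^\circ\|-\langle x,x^\circ\rangle\big)-o_P(n),\tag{A.2}$$
where $x=(\sigma\sqrt n,h)$ and $x^\circ=(\sigma\sqrt n,h^\circ)$. The last bracket is at least $c''\|h-h^\circ\|^2$, because $h/\sqrt n$ is a Lipschitz function of $x/\|x\|$ on $\mathcal K$.

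Since $(\hat h,r)$ is a saddle point at $(1,1)$,
$$V(s,t)\ge V(1,1)+(s-1)\langle w,r\rangle-\tfrac{t-1}2\|r\|^2.\tag{A.3}$$
For (a), take $(s,t)=(1,\frac12)$ and use $|\kappa'|\le1+\sqrt{p/n}+o(1)$.

For (b), the bounds (A.1) and (A.2) agree at $(1,1)$. The right side of (A.1) has gradient $n(\kappa\sigma^2,-\kappa^2\tau^2/2)$ there. Comparing with (A.3) at nearby points on both sides identifies $\langle w,r\rangle$ and $\|r\|^2$. Finally, (A.2) shows that the minimum over $\mathcal B\cap\mathcal K$ exceeds $V(1,1)$ by order $n$. Taking $\mathcal B$ to be the complement of a thin shell gives the claim on $\|\hat h\|$. ∎

**Lemma A.2.** *Under (A1)–(A5), put $r=y-X\hat\beta$, $\hat\rho=\|r\|/\sqrt n$ and $\hat\kappa=\langle w,r\rangle/(n\sigma^2)$. For some $\kappa_0>0$,*
$$\hat\kappa\ge\kappa_0-o_P(1),\qquad\hat\rho^2/\hat\kappa^2=\sigma^2+\|\hat\beta-\beta\|^2/n+o_P(1).$$

*Proof.* Condition on a sequence $\beta$ along which (A2) and (A5) hold. Take $M=4/c+1$, so that $\hat h=\hat\beta-\beta$ with probability tending to one. By Brouwer's theorem, the continuous map
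$$(\tau,\kappa)\mapsto\Big(\sqrt{\sigma^2+\mathbb E\|h^\circ\|^2/n},\ \max\big\{\kappa_0,\ 1-\mathbb E\langle\mathbf Z,h^\circ\rangle/(n\tau)\big\}\Big)$$
has a fixed point in $[\sigma,\sqrt{\sigma^2+M}]\times[\kappa_0,1]$. Since $h^\circ$ is $\tau$-Lipschitz in $\mathbf Z$, the Gaussian Poincaré inequality gives the hypotheses of Lemma A.1. Choose $\kappa_0<c/C$. Then part (a) and (A5) rule out $\kappa=\kappa_0$. Hence $\kappa'=\kappa$, and part (b) applies. ∎

## Appendix B. Proof of Theorem 1

### B.1 Proof of Part (a)

**Step 1: change of measure.** Let $I$ be a uniform index, so that $\beta_I$ and $\hat\beta_I$ are $O_P(1)$. Put $\tilde w=w+\beta_IX_I$, so that $y=X_{-I}\beta_{-I}+\tilde w$. Replace the conditional law of $(\tilde w,X_I)$ given $(I,\beta,X_{-I})$ by
$$\tilde w\sim\mathcal N(0,\sigma^2I_n),\qquad X_I=\frac{\beta_I\tilde w}{n\sigma^2}+\frac\xi{\sqrt n},$$
with $\xi$ an independent standard Gaussian vector.

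In each row, the covariance of $(\tilde w,\sqrt nX_I)$ changes by $O(\beta_I^2/n)$. For bounded $\beta_I$ the total Kullback–Leibler divergence is thus $O(1/n)$, and the change is $o(1)$ in total variation. We work under the new law. With $\mathcal F=\sigma(I,\beta_{-I},X_{-I},\tilde w)$, it satisfies $\mathbb P(\beta_I\ne0\mid\mathcal F)=\epsilon_I$, and $\xi$ is independent of $(\mathcal F,\beta_I)$.

**Step 2: the selection event.** For $b\in\mathbb R$ and $v\in\mathbb R^n$, define the $\mathcal F$-measurable function
$$J(b,v)=\min_{b'}\ \tfrac12\|y+v-X_{-I}b'\|^2+\Omega(b,b'),$$
where $b$ occupies coordinate $I$. It is jointly convex and even in $b$. Its gradient $r_b(v)=\nabla_vJ$ is the residual, which is 1-Lipschitz in $v$. Comparison with $b'=0$ gives $\|r_b(v)\|\le\|y+v\|$. Put
$$r^\circ=r_0(0),\qquad D(b,v)=J(b,v)-J(0,0)-\langle r^\circ,v\rangle,\qquad H(b)=D(b,0).$$
Evenness and convexity give $D(b,v)\ge D(0,v)\ge0$. A nonnegative function with 1-Lipschitz gradient satisfies $\|\nabla_vD\|^2\le2D$. Hence
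$$\|r_b(v)-r^\circ\|^2\le2D(b,v),\qquad\sqrt{2D(b,\cdot)}\ \text{ is 1-Lipschitz.}\tag{B.1}$$

Set $\rho=\|r^\circ\|/\sqrt n$ and $\kappa=\langle\tilde w,r^\circ\rangle/(n\sigma^2)$. Then
$$S:=\langle r^\circ,X_I\rangle=\kappa\beta_I+\rho Z=O_P(1),$$
with $Z$ standard normal and independent of $(\mathcal F,\beta_I)$. The coordinate $\hat\beta_I$ is the unique minimizer of the convex function
$$Q(b)=D(b,-bX_I)-bS.$$
By (B.1), $D(b,-bX_I)=H(b)+O(|b|^{3/2})$ as $b\to0$. Therefore, with no approximation,
$$\hat\beta_I\ne0\iff|S|>H'(0+).\tag{B.2}$$

Also $Q(\hat\beta_I)\le0$, so (B.1) gives $\|r-r^\circ\|^2\le2\hat\beta_IS=O_P(1)$. Thus $\rho=\hat\rho+o_P(1)$ and $\kappa=\hat\kappa+o_P(1)$. By Lemma A.2, $\kappa\ge\kappa_0/2$ with probability tending to one, and $\tau:=\rho/\kappa$ satisfies
$$\tau^2=\sigma^2+\|\hat\beta-\beta\|^2/n+o_P(1).\tag{B.3}$$

**Step 3: curvature.** We claim that for fixed $b$ and $K$, on the event $\{H(b)\le K\}$,
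$$D(b,-bX_I)=H(b)+\kappa b^2/2+o_P(1).\tag{B.4}$$
By (B.1), replacing $X_I$ with $\xi/\sqrt n$ changes $\sqrt{2D}$ by $O_P(n^{-1/2})$. Given $\mathcal F$, the resulting variable has variance at most $b^2/n$ and bounded second moment. Up to $o_P(1)$, the left side of (B.4) therefore equals
$$\mathbb E_\xi D(b,b\xi/\sqrt n)=H(b)+\frac12\int_0^{b^2/n}\mathbb E_\xi(\operatorname{div}r_b)(\sqrt t\,\xi)\,dt.$$

For a Lipschitz map $f$ and a standard Gaussian vector $z$, the second-order Stein formula [12] states that
$$\mathbb E(\langle z,f\rangle-\operatorname{div}f)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}\big((\nabla f)^2\big).$$
Given $(I,\beta_{-I},X_{-I})$, the vector $r_b(\sqrt t\xi)$ is a 1-Lipschitz function of the Gaussian vector $w_t=\tilde w+\sqrt t\xi$. Its norm is at most $\|X_{-I}\beta_{-I}+w_t\|$. Hence, uniformly in $t\le b^2/n$,
$$\operatorname{div}r_b-\frac{\langle w_t,r_b\rangle}{\sigma^2+t}$$
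has conditional second moment $O_P(n)$.

Finally, $\|r_b(\sqrt t\xi)-r^\circ\|\le\sqrt{2K}+\sqrt t\|\xi\|$. So $\mathbb E_\xi\langle w_t,r_b\rangle/(\sigma^2+t)=n\kappa+O_P(\sqrt n)$, again uniformly. Integrating over $t$ proves (B.4).

**Step 4: the value of the coordinate.** Let $\bar b$ minimize $\bar Q(b)=H(b)+\kappa b^2/2-bS$. We show that $\hat\beta_I=\bar b+o_P(1)$. By symmetry take $S\ge0$. Then $\hat\beta_I\ge0$ and $0\le\bar b\le S/\kappa=O_P(1)$, so only boundedly many points of a fixed grid $\zeta\mathbb Z$ matter.

Let $b<b'$ be the first two grid points at or above $\bar b$.

- If $H(b')\le K$, then (B.4) and strong convexity give $Q(b')-Q(b)\ge\kappa\zeta^2/2-o_P(1)$.
- If $H(b')>K$, then (B.1) gives $Q(b')>0=Q(0)$, outside an event whose probability is small for large $K$.

In both cases $\hat\beta_I\le b'$. If $\bar b\ge2\zeta$, consider also the last two grid points below $\bar b$. There $\bar Q\le0$, so $H$ is $O_P(1)$, and (B.4) shows that $Q$ decreases between them. Thus $|\hat\beta_I-\bar b|\le2\zeta$ with probability tending to one.

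**Step 5: the limit.** On the $\mathcal F$-measurable event $\{\kappa\ge\kappa_0/2,\ \rho>0\}$, define
$$\alpha=H'(0+)/\rho,\qquad\eta(x)=\operatorname{prox}_{H/\kappa}(\tau x)/\tau,\qquad\mu=\beta_I/\tau.$$
Elsewhere use $(\infty,0,0)$. Put $N=1\{\beta_I\ne0\}$. Then $\eta\in\mathcal H_\alpha$ and $\mathbb P(N=1\mid\epsilon_I,\alpha,\eta)=\epsilon_I$. By (B.2), selection coincides with $\{|\mu+Z|>\alpha\}$ outside an event of vanishing probability. By Step 4 and (B.3),
$$(\eta(\mu+Z)-\mu)^2=\frac{(\hat\beta_I-\beta_I)^2}{\sigma^2+\|\hat\beta-\beta\|^2/n}+o_P(1).$$
Under the original law, the fraction has expectation at most $n/p$.

The set $\mathcal H_0$ is compact under locally uniform convergence, and $\mu$ is tight. Pass to a weak limit of $(\epsilon_I,\alpha,\eta,N,\mu)$. The conditions of Definition 2.1 are preserved, the rates converge, and Fatou's lemma bounds the limiting risk by $\delta$. ∎

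### B.2 Limits for a Given Penalty

**Lemma B.1.** *Suppose there are finitely many groups, of limiting proportions $r_l>0$, and the empirical law of $\beta/\tau$ in group $l$ converges, with its second moment, to that of $\mu_l$. Assume the following.*

- *$\Omega$ satisfies (A4), and the minimizer is almost surely unique.*
- *$\Omega(b)-\kappa\tau\sum_l\alpha_l\|b_l\|_1$ is convex.*
- *$\operatorname{prox}_{\Omega/\kappa}(\beta+\tau\mathbf Z)$ is within $o_P(\sqrt p)$ of the vector with entries $\tau\eta_l(\beta_i/\tau+Z_i)$, where $\eta_l\in\mathcal H_{\alpha_l}$.*
- *Equations (3.2) hold, with $\tau,\kappa>0$.*

*Then (A5) holds. In each group where $\eta_l$ is nonzero outside $[-\alpha_l,\alpha_l]$, the selected fractions of nulls and signals converge in probability to those of the rule $|\mu_l+Z|>\alpha_l$.*

*Proof.* Apply Lemma A.1(b) with $M>\tau^2$. The constraint $\mathcal K$ is inactive, which gives (A5).

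Let $\mathcal B$ be the set of $h$ for which $\beta+h$ selects at least $\zeta p$ fewer nulls (or signals) in group $l$ than predicted. This set is closed and at distance of order $\sqrt n$ from $h^\circ$. So the predicted counts are lower bounds in probability.

In (B.2), we have $H'(0+)\ge\kappa\tau\alpha_l$ and $S=\kappa\tau(\beta_I/\tau+Z)+o_P(1)$. So the predicted counts are also upper bounds in expectation. Together these bounds give convergence in probability. ∎

### B.3 Proof of Part (b)

**Lemma B.2.** *Let $\mu$ be bounded, and let $\eta$ minimize $\mathbb E(\eta(\mu+Z)-\mu)^2$ over $\mathcal H_\alpha$. Then $\mathbb E\eta'(\mu+Z)\le\mathbb E(\eta(\mu+Z)-\mu)^2$.*

*Proof.* Symmetrize $\mu$, which changes neither side. Let $q$ be the density of $Y=\mu+Z$, and let $m(x)=\mathbb E[\mu\mid Y=x]$, an odd nondecreasing function. For $x\ge0$, put $\Gamma(x)=\int_x^\infty(\eta-m)q$. Optimality forces $\eta'=0$ almost everywhere on $\{\Gamma>0\}$.

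On a component of this set $\eta$ is constant, so $\Gamma'=(m-\eta)q$ can change sign only from negative to positive. Since $\Gamma$ tends to zero at the right end, it is nonincreasing on the component. The component must then start at $0$. But in that case $\eta=0\le m$ on it, so $\Gamma'\ge0$, a contradiction.

Thus $\Gamma\le0$. By Stein's identity, the left side of the claim minus the right side equals
$$\mathbb E\big[(Y-\eta(Y))(\eta(Y)-\mu)\big]=2\int_0^\infty(1-\eta')\,\Gamma\le0.\qquad∎$$

Now take an experiment with risk at most $\delta$. Each of the following changes moves its rates arbitrarily little.

1. With small probability, replace $(\alpha,\eta,\mu)$ by $(\infty,0,0)$. The risk becomes strictly less than $\delta$.
2. Replace very large values of $\mu$ by zero. By compactness, round $(\alpha,\eta)$ to finitely many types $l$ with $\alpha_l<\infty$. On $\{N=1\}$, round $\mu$ to finitely many nonzero values.
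3. In each type, replace $\eta_l$ by the minimizer in Lemma B.2. Then replace it by $(1-2\zeta')\eta_l+\zeta'\eta_{\rm soft}(\cdot\,;\alpha_l)$, with $\zeta'$ small.

Both right sides of (3.2) are now below $\delta$, so these equations define $\tau,\kappa>0$. Outside $[-\alpha_l,\alpha_l]$, the slope of $\eta_l$ lies in $[\zeta',1-\zeta']$. Hence $\eta_l$ is the proximal map of a finite, even, strongly convex $g_l$ with $g_l'(0+)=\alpha_l$.

Choose deterministic pairs $(\epsilon_i,l_i)$ whose empirical law converges to that of $(\epsilon,\text{type})$. Independently for each $i$, let $\beta_i=0$ with probability $1-\epsilon_i$. Otherwise draw $\beta_i/\tau$ from the law of $\mu$ given $N=1$ and type $l_i$. Lemma B.1 applies to $\Omega(b)=\kappa\tau^2\sum_ig_{l_i}(b_i/\tau)$ and proves (b). ∎

## Appendix C. Analysis of the Scalar Problem

Fix $0<a<\infty$ and $\eta\in\mathcal H_a$, and write $F=F(a)$. By symmetry take $\mu\ge0$. Put
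$$P=\mathbb P(|\mu+Z|>a),\qquad\omega=\frac{P-F}{1-F},$$
$$R(\mu)=\mathbb E(\eta(\mu+Z)-\mu)^2,\qquad\underline R(\mu)=\mathbb E\min\{\mu,(a-Z)_+\}^2.$$
Let $R_{\rm soft}$ denote $R$ for soft-thresholding. We use the standard bounds
$$\tfrac a2F\le\phi(a)\le\tfrac12(a+a^{-1})F,\qquad2\mathbb E(Z-a)_+\le F/a,\qquad2T(a)\le2F/a^2.\tag{C.1}$$

**Lemma C.1.** *Both $R_{\rm soft}$ and $\underline R$ are concave functions of $\omega$. Moreover,*
$$R_{\rm soft}(\mu)\ge2(1-\omega)T(a)+\omega(1+a^2),\qquad R(\mu)\ge\underline R(\mu)\ge\omega T(-a).$$

*Proof.* Differentiating in $\mu$ gives
$$P'=\phi(a)\mu e^{-\mu^2/2}\int_{-a}^ae^{\mu x}dx,\qquad R_{\rm soft}'=2\mu e^{-\mu^2/2}\int_{-a}^ae^{\mu x}\phi(x)\,dx.$$
The formula for $\underline R'$ is that for $R_{\rm soft}'$ with lower limit $-\infty$.

The ratio $R_{\rm soft}'/P'$ is proportional to the average of $\phi$ on $[0,a]$ under the weight $\cosh(\mu x)$. It decreases in $\mu$ by monotone likelihood ratio. The additional term in $\underline R'/P'$ is a decreasing numerator over an increasing denominator. This proves concavity, and the chords between $\mu=0$ and $\mu=\infty$ give the two linear bounds. Finally, $R\ge\underline R$ follows from $\eta(x)\le(x-a)_+$. ∎

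The next lemma quantifies the cost to the signals of reducing the risk at the nulls.

**Lemma C.2.** *If $a\ge\frac74$, $K\ge0$ and $KF\le\frac12$, then*
$$R(\mu)\ge\underline R(\mu)+K\big(2T(a)-R(0)\big)-2.1\,KF\,(1-\omega).$$

*Proof.* The function $d=\eta_{\rm soft}-\eta$ belongs to $\mathcal H_a$. When $\mu+Z>a$, the squared error is $(a-Z+d)^2\ge(a-Z)_+^2+2d\,(a-Z)_+$. Hence
$$R(\mu)-\underline R(\mu)\ge2\int_a^\infty d'(x)\,\mathbb E[(a-Z)_+;Z>x-\mu]\,dx.$$
Also $\eta_{\rm soft}^2-\eta^2\le2d\,\eta_{\rm soft}$, so
$$2T(a)-R(0)\le4\int_a^\infty d'(x)\,\mathbb E[Z-a;Z>x]\,dx.$$
For $x\le\mu$, the first integrand dominates $K$ times the second, including their prefactors, because
$$\mathbb E[(a-Z)_+;Z>0]\ge a/2-\phi(0)\ge KF/a\ge2K\,\mathbb E(Z-a)_+.$$
With $s=(\mu-a)_+$, the remaining contribution is at most
$$4K\phi(a)\int_s^\infty z^2e^{-az-z^2/2}dz\le\frac{16\sqrt{2\pi}}{e^2a^2}K\phi(a)\Phi(-s)\le2.1\,KF\,\Phi(a-\mu).$$
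Log-concavity gives $\Phi(-a-\mu)/\Phi(a-\mu)\le\Phi(-a)/\Phi(a)$. Therefore $1-\omega\ge\Phi(a-\mu)$. ∎

**Proof of Corollary 3.1.** Define $\psi$ on $(0,1]$ by $\psi(F(a))=a^2$. Its derivative with respect to $\log F$ is
$$-2a\Phi(-a)/\phi(a)=-2\int_0^\infty e^{-z-z^2/(2a^2)}dz.$$
So $\psi$ is a decreasing convex function of $\log F$, and hence convex in $F$. Since $\psi(1)=0$ and $\omega F+(P-\omega)=F$, Lemma C.1 gives
$$R(\mu)\ge\omega\psi(F)+(P-\omega)\psi(1)\ge P\,\psi(F/P).$$
The outer inequality also holds for $a=0$.

Take an experiment with $\mathrm{tp}=\theta$. Let $\mathbb E_*$ be expectation under the density $NP/\theta$. Then $\mathbb E_*\psi(F/P)\le\delta/\theta$, and Jensen's inequality gives $\exp\mathbb E_*\log(F/P)\ge F(\sqrt{\delta/\theta})$. A second application gives
$$\mathrm{fp}/\theta\ge\mathbb E_*[oF/P]\ge e^{\mathbb E_*\log o}\,F(\sqrt{\delta/\theta}).$$
The bathtub principle bounds the first factor below by $G_u$. The bound passes to the closure by continuity. ∎

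**Proof of Theorem 2.** Fix $\epsilon$ in the support of $\nu_u$. Write $\alpha=\alpha_A(\epsilon)$, $x=oA$ and $V(a)=T(-a)+xF(a)$. Let $W=W(\epsilon)=V(\alpha)+2oT(\alpha)$ be the minimum of (3.1). We prove that, for all $a$, $\eta\in\mathcal H_a$ and $\mu$,
$$R(\mu)+oR(0)+xF(a)\ge PW.\tag{C.2}$$

Stationarity gives $x\phi(\alpha)=\mathbb E(\alpha-Z)_+-2o\,\mathbb E(Z-\alpha)_+$. By (C.1) and the hypotheses,
$$\tfrac{15}{16}\alpha\le x\phi(\alpha)\le\mathbb E(\alpha-Z)_+\le1.005\,\alpha,\qquad2oT(\alpha)\le\tfrac18,\qquad o\le\frac{5\alpha}{32\phi(\alpha)}.$$
Consequently,
$$x-2.1\,o\ge0.6\,\alpha/\phi(\alpha)\ge\alpha^2+3.2\ge W.\tag{C.3}$$
This settles $a=0$, and $a=\infty$ is trivial. For other $a$, note that $P=\omega+(1-\omega)F$.

*Case $V(a)\ge W$.* By Lemma C.1 and (C.3), the left side of (C.2) is at least $\omega V(a)+(1-\omega)Fx\ge PW$.

*Case $V(a)<W$.* Put $a_0=\alpha-1/(2\alpha)$. For $0\le s\le\frac12$, we have $\phi(\alpha-s/\alpha)\ge\phi(\alpha)(1+\frac{15}{16}s)$. Integrating $V'$ gives
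$$V(a_0)-V(\alpha)\ge2\int_0^{1/2}\Big[\tfrac{15}{16}\big(1+\tfrac{15}{16}s\big)-1.005\Big]ds>\tfrac18.$$
So $V(a_0)>W$, and convexity of $V$ forces $a>a_0\ge\frac74$. By the hazard-rate bound in (C.1), $oF(a)\le e^{5/8}/4<\frac12$. Apply Lemma C.2 with $K=o$. The left side of (C.2) is then at least
$$\omega\big(V(a)+2oT(a)\big)+(1-\omega)F\,(x-2.1\,o)\ge PW.$$

For $0<\epsilon<\epsilon_c$, inequality (C.2) holds with $W(\epsilon_c)$, since its left side increases with $o$. Multiply by $N$ and take expectations. As $W$ decreases in $\epsilon$, the bathtub principle gives, when $\mathrm{tp}=\theta$,
$$\text{risk}+A\,\mathrm{fp}\ge\mathbb E\big[NP\,W(\epsilon\vee\epsilon_c)\big]\ge\int\epsilon W\,d\nu_u=\delta+A\int(1-\epsilon)F(\alpha_A)\,d\nu_u.$$
This proves the lower bound, which passes to the closure because $W(\epsilon\vee\epsilon_c)$ is bounded.

To approach it, use $(\alpha,\eta,\mu)=(\infty,0,0)$ on $\nu-\nu_u$. On $\nu_u$, use the threshold $\alpha_A$, signals $\mu=K$, and
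$$\eta(z)=\operatorname{sign}(z)\min\{(|z|-\alpha_A)_+,K\}.\tag{C.4}$$
As $K\to\infty$, we have $P\to1$, $R(K)\to T(-\alpha_A)$ and $R(0)\to2T(\alpha_A)$. Discarding a vanishing part of $\nu_u$ keeps the risk below $\delta$. ∎

**Proof of Theorem 4.** Take a homogeneous experiment with TPP $u$ and threshold $a>a_*$. Averaged over nulls and signals, $\omega$ has mean $e(a)\ge e(a_*)$. So $K=(1-e(a))/e(a)$ satisfies $KF<\frac17$. We claim that
$$R(\mu)\ge(1-\omega)R(0)+\omega\big[T(-a)+K(2T(a)-R(0))\big].\tag{C.5}$$

*Case $\mu\le\frac12$.* We have $\mathbb E\eta(\mu+Z)^2\ge R(0)$ and $\mathbb E\eta(\mu+Z)\le\mu P\le0.074\mu$. Hence $R(\mu)-R(0)\ge0.85\mu^2$. Bounding $P''$ gives
$$\omega\le\frac{(a-\frac12)\phi(a-\frac12)+a\phi(a)}{2(1-F)}\,\mu^2.$$
The bracket in (C.5) is at most $a^2+1.1$. The product of this number with the displayed fraction decreases for $a\ge2$, and is below $0.81$ at $a=2$. This proves (C.5).

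*Case $\mu\ge\frac12$.* At $\mu=a$, we have $\omega\in[0.476,0.5]$ and $\underline R=a^2-2a\phi(0)+\frac12-T(a)$. So $\underline R-\omega T(-a)\ge0.4$ there. By concavity, for every $\mu$,
$$\underline R\ge\omega T(-a)+\tfrac34\,\omega(1-\omega).$$
Also $P'=2\phi(a)e^{-\mu^2/2}\sinh(a\mu)\ge2a\phi(a)\mu$ on $[0,\frac12]$, so $\omega\ge a\phi(a)/4$ in the present case. The ratio $2T(a)/\phi(a)$ decreases and is below $0.214$ at $a=2$. Thus $R(0)\le2T(a)\le0.43\,\omega$. Lemma C.2, with $K\omega$ in place of $K$, has error at most $0.3\,\omega(1-\omega)$. Since $0.3+0.43<\frac34$, (C.5) follows.

Averaging (C.5) bounds the risk below by the left side of (3.4), which exceeds $\delta$ for $a>a_*$. The inequalities are strict, so the argument also applies to limits of experiments.

For attainment, use (C.4) with threshold $a_*$. Give total mass slightly below $e(a_*)$ to large signals, and set the other effects to zero. In the limit, $\mathbb E\eta'\le\frac87e(a_*)<\delta$. ∎

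## Appendix D. Analysis of SGL

**Proof of Proposition 3.2.** Two distinct minimizers would give a translate of $\ker X$ that supports a ball of the norm $\Omega$ along a segment. For any fixed convex body, almost no subspace has this property [16, §2.3]. So the minimizer is almost surely unique.

The inequality $\Omega(\hat\beta)\le\|y\|^2/2$ bounds $\|\hat\beta\|^2/n$. Either $r=y$, or some $\hat\beta_l\ne0$ and $\|X^\top r\|\ge(1-\gamma)\lambda\sqrt{p_l}$. This proves (A5).

The SGL proximal map is soft-thresholding followed by shrinkage of each group. By the law of large numbers, it has the separable approximation required in Lemma B.1, with the stated $\eta_l$. Take one typical sequence $\beta$. The proof of Lemma A.2 supplies fixed points in a compact set, with $\mathcal K$ inactive, and any subsequential limit solves (3.2). Lemma B.1 now handles the groups with $s_l>t$.

Let $U$ be the union of the groups with $s_l<t$, and solve (1.1) subject to $b_U=0$. This restricted problem has noise $w'=w+X_U\beta_U$, of variance $\sigma'^2=\sigma^2+\|\beta_U\|^2/n$. It satisfies the hypotheses of Lemma A.1(b) with the same $(\tau,\kappa)$. Conditionally on $w'$ and $X_{U^c}$, its residual $r'$ satisfies
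$$X_U^\top r'\sim\mathcal N\Big(\frac{\langle w',r'\rangle}{n\sigma'^2}\beta_U,\ \frac{\|r'\|^2}n\Big(I-\frac{\beta_U\beta_U^\top}{n\sigma'^2}\Big)\Big).$$
Thus, for each group in $U$,
$$\|\eta_{\rm soft}(X_l^\top r';\gamma\lambda)\|/\sqrt{p_l}\to\kappa\tau s_l<(1-\gamma)\lambda.$$
The restricted solution therefore satisfies the full optimality conditions. ∎

**Proof of Theorem 3.** The active groups contain signal mass at least $\theta$. By the bathtub principle they contain null mass at least $\theta A_u$, so $\mathrm{fp}\ge\theta A_uF(a)$. It suffices to exclude $a>a_*$. For such $a$, write $F=F(a)$ and $R_0=2T(a)$. The hypotheses give
$$F\le0.0456,\qquad R_0\le F/2,\qquad t^2\ge3Fa^2,\qquad\epsilon_c\ge3.38F.$$

By Stein's identity, an active group has risk
$$R_l=\mathbb ER_{\rm soft}(\mu_l)+t^2+\frac{2t}{s_l}\mathbb Ek(\mu_l),\qquad k(\mu)=a\,\mathbb E|\eta_{\rm soft}(\mu+Z;a)|-P.\tag{D.1}$$
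The function $k$ is even, with $k(0)=-R_0$ and $k(a)\ge0.29$. It increases on $[0,\infty)$, since $k'(\mu)=\int_{a-\mu}^{a+\mu}(a-z)\phi(z)\,dz\ge0$. As $t<s_l$, the last term of (D.1) is at least $-F$.

Let $v$ be the power in this group, and put $x=v\min\{1,\epsilon_l/\epsilon_c\}$. We claim that
$$R_l\ge\epsilon_lv\,(1+a^2-R_0)+x\,(R_0+t^2).\tag{D.2}$$
The mean of $\omega$ over the signals is $v-(1-v)F/(1-F)$. By Lemma C.1, the first two terms of (D.1) exceed the right side of (D.2) by at least
$$(1-x)\Big(t^2-\frac{F(1+a^2)}{1-F}\Big)\ge6.7\,(1-x)F.$$
This suffices when $x\le\frac56$.

If $x>\frac56$, then $\epsilon_l>2.8F$ and $v>\frac56$. Since $P\le0.501$ for $|\mu|\le a$, at least a fraction $0.66$ of the signals have $|\mu|\ge a$. Hence $\mathbb Ek\ge-R_0+0.29\cdot0.66\cdot2.8F\ge0$, and (D.2) holds again.

Sum (D.2) over the active groups. The bathtub principle gives $\sum_lr_lx_l\ge m_u$. So the total risk is at least the left side of (3.3), which exceeds $\delta$. This contradicts (3.2). The same estimates apply when the TPP only converges to $u$.

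For attainment, take $a=a_*$, and split the groups so that a union of them represents slightly less than $\nu_u$. In these groups, give the signals size $\mu=K$ with probability $1-1/K$, and size $K^2$ otherwise. Then $\mathbb Ek/s_l\to0$ as $K\to\infty$. In the other groups, give the signals size $1/K$. These groups are inactive because $R_0<t^2$, and their risk tends to zero.

By (D.1) and (3.3), the total risk is eventually below $\delta$. Also $\sum_lr_l\mathbb E\eta_l'\le\frac54\theta<\delta$. So (3.2) defines $\tau,\kappa>0$, and we take $\Pi_l=\tau\mu_l$ and $\lambda=\kappa\tau a_*/\gamma$. ∎

**Proof of Corollary 4.1.** Put $\bar a^2=\delta/\theta-1$. The LASSO equation of [5] gives $a^2=\bar a^2+o(1)$, which proves the first claim.

For SGL, Theorem 3 with $\chi=1/\delta$ gives the upper bound. For any $\gamma$, we have $\mathrm{fp}\ge\theta A_uF(a)$, and Lemma C.1 gives $\delta\ge(\theta-F(a))T(-a)$. Hence $a^2\le\bar a^2+o(1)$, which gives the lower bound.

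In Theorem 2, $A\to\infty$ and stationarity gives $oA\phi(\alpha_A)\sim\alpha_A$. Together with the equation for $A$, this yields
$$\alpha_A^2=\bar a^2+2\log(o/G_u)+o(1).$$
Therefore $oF(\alpha_A)\sim G_uF(\bar a)$ in every retained group. ∎
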